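# Enclosing Mixed Land: Wages, Tipping Points, and Lotteries in Property Races

Claude

*Autonomous unpublished manuscript*

**Abstract.** Some enclosures release labor and others absorb it. Baker and Conning study the two kinds in separate economies and find that the first produces a race for land with a sharp tipping point. This paper puts both in one labor market and studies the resulting global game, with a flat prior on log productivity and regular additive private errors. For any finite mix of plots, labor earnings integrated over the prior are the same in every equilibrium and for every such error distribution. The pattern of enclosure is much less robust. With one plot type of each kind, we extend risk dominance to the mixed economy and shrink all errors in proportion. Risk-dominant equilibria converge to a tipping point for all generic payoffs if and only if labor-absorbing claimants are at least as well informed as labor-displacing ones, in Blackwell's sense for two-action problems. Otherwise, on an open set of payoffs, they oscillate and stay away from every complete-information equilibrium. The failure is confined to an explicit band of states, which is nonempty exactly when a race would itself make improvement profitable. As displacers become infinitely better informed than other claimants, the race turns into an all-or-nothing lottery on this whole band. For exponential errors the informational characterization holds for all equilibria.

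## 1 Introduction

Two figures recur in the history of enclosure. One fences a common, turns it over to sheep, and sends its users elsewhere. The other drains and replants, and needs more hands than before. Accounts of agrarian capitalism from Marx to Brenner (1976) connect them: the labor released by the first helps make the investments of the second profitable.

The model of Baker and Conning (2025) contains both figures, one at a time. When the productivity gain from enclosure is below a threshold, each enclosure lowers wages and encourages the next. A global game then selects a tipping point at which all land is enclosed together. When the gain is above the threshold, each enclosure raises wages and discourages the next, and the transition is gradual.

We ask what becomes of the tipping point, and of labor's earnings, when the two kinds of land share a labor market. We call their claimants *displacers* and *improvers*. Everyone gains from a low wage, but the two groups move it in opposite directions, so selection results that rest on strategic complementarity do not apply. Throughout, claimants have a flat prior on log productivity and observe it with additive errors that satisfy mild regularity conditions.

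Our first result is an exact invariance. With any finite number of plot types, labor earnings integrated over the prior depend neither on the equilibrium nor on the errors, which need not be small. The effect of enclosure costs or compensation on this measure can be calculated without solving the game.

The remaining results concern one type of displacer and one type of improver, with different break-even rents, and the equilibria that pass an extension of Baker and Conning's risk-dominance test. As errors shrink in proportion, a tipping point emerges in every such economy if and only if improvers are at least as well informed as displacers. Any excess in the variance of improvers' errors, however small, violates this condition.

We also locate the failure and, in the extreme case, describe what replaces the tipping point. When displacers' errors are negligible relative to improvers', a race occurs with an explicit probability at each state in an explicit band. This can happen where no race is an equilibrium under complete information. Vanishing private noise, usually introduced to remove self-fulfilling outcomes, here supplies the device on which they are coordinated.

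Section 2 discusses earlier work. Section 3 sets out the model and proves the invariance. Section 4 treats selection. Section 5 dispenses with the refinement for exponential errors and considers leases, a numerical example, and compensation. Section 6 concludes.

## 2 Related Literature

Weitzman (1974) and Cohen and Weitzman (1975) showed how privatizing an open-access resource can lower wages. De Meza and Gould (1992) made enforcement a costly private decision and found multiple equilibria. We take our technology, labor market, and policy parameters from Baker and Conning (2025), and add only differences among plots and among claimants' information.

Global games originate with Carlsson and van Damme (1993). Morris and Shin (2003) and Frankel, Morris, and Pauzner (2003) develop the theory under strategic complementarity. Closest to our invariance result is the belief constraint of Sákovics and Steiner (2012): when heterogeneous groups use thresholds, a weighted average of the marginal players' beliefs about aggregate behavior is uniform. Serrano-Padial (2020, 2026) generalizes this property and identifies the selected equilibrium with a potential maximizer, again under complementarity. Our identity allows weights of both signs and equilibria with no threshold structure. Its proof is the usual derivation of a conserved quantity from translation invariance. Hofbauer and Sorger (1999) use a related Hamiltonian argument in dynamic games.

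Less is known without complementarity. Karp, Lee, and Mason (2007) find nonmonotone strategies in a single population subject to congestion. Harrison and Jara-Moroni (2021) obtain selection under strategic substitutes. Hoffmann and Sabarwal (2019) allow both kinds of interaction and give a sufficient condition based on $p$-dominance. Veiel (2025) and Golden (2026) study payoff conditions for limit uniqueness in two-player games with complementarities and multidimensional noise. We know of no earlier necessary and sufficient condition on relative information, or description of a limiting lottery, for a mixed population.

Our main tool is a signed version of the potential of Monderer and Shapley (1996), which one group raises and the other lowers. Nora and Uno (2014) use saddle functions of this kind to study robust sets of correlated equilibria. The information order is Blackwell's (1953). The intuition that short-range reinforcement and long-range inhibition generate patterns comes from the literature following Turing (1952).

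## 3 Benchmark model

### 3.1 Technology and resources

There are $\bar l$ workers per unit of land. A unit of common land worked by $l$ workers yields $Al^\alpha$, where $0<\alpha<1$. Plots come in finitely many types $j$, with land shares $\pi_j$. Enclosing a unit of type $j$ costs $c_j>0$ and multiplies its output by $\theta_j>0$. Each plot has its own atomistic claimant.

As in Baker and Conning, $\mu\in[0,1]$ measures regulation of the commons, and $\tau\in[0,1]$ is the share of customary rent that an encloser pays as compensation. Define

$$\theta_H=\frac{1-\mu(1-\alpha)}{\alpha},\qquad \Lambda_j=\left(\frac{\theta_j}{\theta_H}\right)^{\frac1{1-\alpha}},\qquad a_j=\pi_j(1-\Lambda_j).$$

Labor moves until the wage, which is its marginal product on enclosed land, equals $\alpha\theta_H$ times its average product on the commons. An enclosed plot therefore employs $\Lambda_j$ times as much labor as a common one. Enclosure releases labor if $\theta_j<\theta_H$ and absorbs it if $\theta_j>\theta_H$.

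Let $T_j$ be the enclosed fraction of type $j$, and let $s=\ln(A\bar l^\alpha)$. Market clearing puts $\bar l/X$ workers on each unit of common land, where $X=1-\sum_j a_jT_j$. Note that $X$ lies between two positive constants. Define

$$R=e^sX^{-\alpha},\qquad Y=\alpha\theta_H\,e^sX^{1-\alpha}. \tag{1}$$

Here $Y$ is the wage times $\bar l$. It is Baker and Conning's measure of labor earnings, per unit of land, and it excludes transfers.

The net return to enclosure is $(1-\alpha)(\theta_H\Lambda_j-\tau)R-c_j$. We assume $\tau<\theta_H\Lambda_j$ for every $j$. The return is then a positive multiple of $R-k_j$, with break-even rent

$$k_j=\frac{c_j}{(1-\alpha)(\theta_H\Lambda_j-\tau)}. \tag{2}$$

### 3.2 Information and decentralized enclosure

Since $\theta$ now varies across plots, we place the uncertainty on $A$. The state $s$ has a flat prior on $\mathbb R$. A claimant of type $j$ observes $x=s+\varepsilon_j$, with errors independent across claimants and of the state. Errors are *regular*: each has a density of bounded variation and satisfies $Ee^{2|\varepsilon_j|}<\infty$.

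A strategy is a measurable function $t_j:\mathbb R\to[0,1]$, identified up to null sets. Its *aggregate*, and the rent a claimant expects, are

$$T_j(s)=E\,t_j(s+\varepsilon_j),\qquad R_j(x)=E\,R(x-\varepsilon_j).$$

In equilibrium, $t_j=1$ where $R_j>k_j$ and $t_j=0$ where $R_j<k_j$. Because $R_j(x)$ lies between two positive multiples of $e^x$, enclosure is dominated at low signals and dominant at high ones. Below, $C$ denotes a constant that may change from line to line.

### 3.3 Labor earnings

Let $X_F=1-\sum_ja_j$. Earnings under full enclosure are $Y_F(s)=\alpha\theta_He^sX_F^{1-\alpha}$.

**Proposition 1 (Invariance of Labor Earnings).** *For any finite set of plot types, any regular errors, and any equilibrium,*

$$\int_{-\infty}^{\infty}[Y(s)-Y_F(s)]\,ds=\alpha\theta_H\sum_j\frac{\pi_j(1-\Lambda_j)\,c_j}{\theta_H\Lambda_j-\tau}. \tag{3}$$

*Proof.* Each $T_j$ is Lipschitz, with constant at most the total variation of the error density. Hence $R$ is locally Lipschitz with $|R'(s)|\le Ce^s$, and $R_j$ is locally Lipschitz with $R_j'(x)=ER'(x-\varepsilon_j)$.

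The derivative $R_j'$ vanishes almost everywhere on $\{R_j=k_j\}$. The equilibrium conditions therefore give

$$(1-t_j)R_j'=\frac{d}{dx}\min\{R_j,k_j\}\quad\text{a.e.}$$

The right side integrates to $k_j$. Since $1-t_j$ vanishes at high signals, Fubini's theorem applies to the left side and yields $\int(1-T_j)R'\,ds=k_j$. Multiplying by $a_j$ and summing,

$$\int (X-X_F)R'\,ds=\sum_ja_jk_j. \tag{4}$$

Now let $Q=e^s(X^{1-\alpha}-X_F^{1-\alpha})/(1-\alpha)$. Then $Q'=Q+RX'$, so

$$\frac{d}{ds}\big[(X-X_F)R-Q\big]=(X-X_F)R'-Q.$$

The bracket is at most $Ce^s|X-X_F|$ in absolute value. It vanishes at $-\infty$, and also at $+\infty$ because Markov's inequality gives $1-T_j(s)\le Ce^{-2s}$. By (4), $\int Q\,ds=\sum_ja_jk_j$. Finally, $Y-Y_F=\alpha(1-\alpha)\theta_HQ$, and (2) gives (3). ∎

Expectations can move labor's earnings from one state to another, but cannot change their total. An equilibrium that depresses wages at some productivity levels must raise them at others by exactly as much. The next section shows how different the equilibria covered by this identity can be.

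## 4 Equilibrium selection on mixed land

### 4.1 Displacers and improvers

From now on there are two types: displacers with $\Lambda_D<1$ and improvers with $\Lambda_I>1$. Write $a=a_D\in(0,1)$ and $b=-a_I>0$. For fixed $\alpha$, an *economy* is a vector $(a,b,k_D,k_I)$. When $\tau=0$, every such vector arises from some land shares, gains, and costs. We maintain the generic assumption $k_D\ne k_I$.

Denote the strategies by $t$ and $u$, and their aggregates by $T$ and $U$. Define

$$r(s,T,U)=e^s(1-aT+bU)^{-\alpha},$$

$$\Psi(s,T,U)=-\frac{e^s(1-aT+bU)^{1-\alpha}}{1-\alpha}-ak_DT+bk_IU.$$

Then

$$\Psi_T=a(r-k_D),\qquad \Psi_U=-b(r-k_I).$$

A profitable move by a displacer raises $\Psi$, and a profitable move by an improver lowers it. The function $\Psi$ is jointly convex in $(T,U)$, with $\Psi_{TT}>0$ and $\Psi_{UU}>0$.

Under complete information, improvers respond to $T$ with the unique minimizer $u^\circ(s,T)$ of $\Psi(s,T,\cdot)$ on $[0,1]$. This is $[(e^s/k_I)^{1/\alpha}-1+aT]/b$, truncated to $[0,1]$. The resulting rent $r^\circ(s,T)$ is the median of $r(s,T,1)$, $k_I$, and $r(s,T,0)$.

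The natural candidate for a tipping point is the state $s^*$ at which a displacer with uniform beliefs about $T$ breaks even:

$$\int_0^1r^\circ(s^*,q)\,dq=k_D. \tag{5}$$

The left side rises continuously from zero to infinity and can be flat only at the level $k_I$, so $s^*$ is unique. Without improvers, and with $\mu=\tau=0$, equation (5) is Baker and Conning's global-game locus. Let $t^*(s)=\mathbf 1\{s>s^*\}$. We call $\big(t^*(s),u^\circ(s,t^*(s))\big)$ the *tipping outcome*.

Set

$$g(s,T)=\min_U\Psi(s,T,U),\qquad \underline V(s)=\max_Tg(s,T).$$

The function $g$ is convex in $T$, with $g_T=a(r^\circ-k_D)$. Thus $g(s,1)-g(s,0)$ has the sign of $s-s^*$, we have $\underline V(s)=g(s,t^*(s))$, and

$$\underline V(s)-g(s,T)\ge|g(s,1)-g(s,0)|\cdot|T-t^*(s)|. \tag{6}$$

### 4.2 Risk dominance

Fix a compact interval $S\supset[-1,1]$ such that enclosure is strictly dominated below $S$ and strictly dominant above it, for both types, with or without noise. A *plan* is a strategy equal to zero below $S$ and one above it. A plan $u$ is a *reaction* to $t$ if improvers are best responding at $(t,u)$.

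Baker and Conning select among equilibria by giving claimants a uniform belief about the fraction of others who enclose. We apply the same test to displacers' plans. Improvers need no test, since their aggregate reaction turns out to be unique.

**Definition (Risk Dominance).** An equilibrium $(t,u)$ is *risk dominant* if, for every plan $t'$,

$$\int_0^1\!\!\int\big(t'(x)-t(x)\big)\big(R_D^q(x)-k_D\big)\,dx\,dq\le0, \tag{7}$$

where $R_D^q$ is the expected rent when displacers use $(1-q)t+qt'$ and improvers react.

In words, a displacer who regards the fraction switching to $t'$ as uniformly distributed does not gain by switching. Define

$$P(t,u)=\int_{\mathbb R}\big[\Psi(s,T(s),U(s))-\underline V(s)\big]ds,\qquad G(t)=\min_uP(t,u).$$

**Proposition 2 (Risk-Dominant Equilibria).** *The reactions to $t$ are the minimizers of $P(t,\cdot)$, and they share one aggregate. Risk-dominant equilibria exist. They are exactly the pairs in which $t$ maximizes $G$ and $u$ is a reaction to $t$.*

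*Proof.* Below $S$ we have $\underline V=\Psi(s,0,0)$, and above it $\underline V=\Psi(s,1,1)$. Outside $S$, the integrand of $P$ is therefore bounded in absolute value by the integrable function

$$C(1+e^s)\sum_j\Pr\big(|\varepsilon_j|\ge\operatorname{dist}(s,S)\big). \tag{8}$$

Plans form a compact metrizable set in the weak-star topology of $L^\infty(S)$, and convergence of plans implies pointwise convergence of aggregates. By dominated convergence $P$ is continuous. Hence $G$ is well defined and continuous, and has a maximizer.

By Fubini's theorem, the derivative of $P$ at $(t,u)$ toward $(t',u')$ is

$$a\int(R_D-k_D)(t'-t)\,dx-b\int(R_I-k_I)(u'-u)\,dx.$$

Since $P$ is convex, $u$ minimizes $P(t,\cdot)$ exactly when it is a reaction. Strict convexity in $U$ makes the aggregate unique. At a reaction the second term, with its sign, is nonnegative, so

$$G(t')\ge G(t)+a\int(R_D-k_D)(t'-t)\,dx. \tag{9}$$

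If $t$ maximizes $G$, then (9) shows that displacers are best responding. Applied along the segment from $t$ to $t'$, inequality (9) also shows that $a$ times the inner integral in (7) is a subgradient of $q\mapsto G((1-q)t+qt')$. The left side of (7) thus equals $[G(t')-G(t)]/a$. ∎

Because maximizers are equilibria, enlarging $S$ changes nothing.

We now fix regular errors, replace them by $\sigma_D\varepsilon_D$ and $\sigma_I\varepsilon_I$, and let both scales tend to zero. One interval $S$ serves for all small scales. Convergence of functions means convergence in $L^1(S)$ unless stated otherwise, and $\mathrm{TV}$ denotes total variation. We use the following facts.

- The functions $\Psi$, $g$, and $u^\circ$ are Lipschitz for $s\in S$. By (8), states outside $S$ contribute $o(1)$ to $P$, uniformly over plans.
- If strategies converge, their aggregates converge to the same limit, by continuity of translation in $L^1$. The $L^1$ distance between a strategy $v$ and its aggregate is at most $\sigma_jE|\varepsilon_j|\,\mathrm{TV}(v)$.
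- Changing a strategy outside a fixed bounded interval changes its aggregate by $o(1)$ in $L^1$ of that interval, uniformly over strategies.

Finally, $\Psi_{UU}$ is bounded away from zero for $s\in S$. So there is $\kappa>0$ such that, for any reaction $u$ to $t$ and any improvers' plan $v$ with aggregate $U_v$,

$$P(t,v)-G(t)\ge\kappa\int_S(U_v-U)^2\,ds. \tag{10}$$

### 4.3 When does the tipping point survive?

**Definition (Relative Information).** Improvers are *at least as well informed* as displacers if, for every strategy $t$, some strategy $u$ satisfies $Eu(s+\varepsilon_I)=Et(s+\varepsilon_D)$ for all $s$.

This is Blackwell's comparison restricted to decisions with two actions. It is unaffected by a common rescaling of the errors.

**Proposition 3 (Tipping and Oscillation).** *Let $\sigma_D=\sigma_I=\sigma\to0$.*

- ***Tipping:*** *If improvers are at least as well informed, then in every economy the aggregates of risk-dominant equilibria converge to the tipping outcome.*
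- ***Oscillation:*** *Otherwise there is a nonempty open set of economies with the following property. For some $\gamma>0$ and all small $\sigma$, every risk-dominant equilibrium satisfies*

$$\int_S|U(s)-u^\circ(s,T(s))|\,ds\ge\gamma,\qquad \mathrm{TV}(T|_S)\ge\frac\gamma\sigma. \tag{11}$$

*In the second case, $T$ converges along no sequence of risk-dominant equilibria with $\sigma\to0$.*

*Proof. Tipping.* The aggregate of the plan $t^*$ converges to $t^*$, and $\Psi\ge g$. Hence $\max G\ge G(t^*)\ge-o(1)$.

Let $(t,u)$ be risk dominant. Put $v(x)=u^\circ(x,t(x))$ and $\tilde U(s)=Ev(s+\sigma\varepsilon_D)$. By hypothesis, some improvers' strategy has aggregate $\tilde U$. Resetting that strategy outside $S$ gives a plan $\tilde v$ whose aggregate differs from $\tilde U$ by $o(1)$. By Jensen's inequality,

$$\int_S\Psi(s,T,\tilde U)\,ds\le E\int_S\Psi\big(s,t(s+\sigma\varepsilon_D),v(s+\sigma\varepsilon_D)\big)ds\le\int_Sg(x,t(x))\,dx+C\sigma.$$

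The last step changes variables to $x=s+\sigma\varepsilon_D$, at a cost of at most $C\sigma|\varepsilon_D|$. Therefore

$$-o(1)\le G(t)\le P(t,\tilde v)\le\int_S[g(x,t(x))-\underline V(x)]\,dx+o(1)\le o(1).$$

The weight in (6) is positive almost everywhere, so $t\to t^*$. It follows that $T\to t^*$ and $\tilde U\to u^\circ(\cdot,t^*)$. Since $P(t,\tilde v)-G(t)\to0$, inequality (10) gives $U$ the same limit as $\tilde U$.

*Oscillation.* We first construct a periodic pattern that improvers cannot follow. At $\sigma=1$, choose a strategy $t_0$ whose aggregate $T_0$ they cannot reproduce. There are $N,\delta>0$ such that

$$\int_{-N}^N(T_0-U)^2\,ds\ge\delta$$

for every improvers' strategy. If not, a weak-star limit of ever better approximations on ever longer intervals would reproduce $T_0$ almost everywhere, and hence everywhere by continuity.

For large $N'$, changing $t_0$ outside $[-N',N']$ changes this integral by less than $\delta/2$, uniformly in $U$. Redefine $t_0$ to have period $2N'$. Every period then contributes at least $\delta/2$, whatever improvers do. Rescaling, with $d=\delta/(4N')$, gives for each fixed $h>0$

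$$\int_{-h}^h\big(T_0(s/\sigma)-U(s)\big)^2ds\ge2hd-o(1), \tag{12}$$

uniformly over improvers' aggregates at scale $\sigma$.

Next we choose the economies. Start from parameters with $a=b$ and $k_D=k_I=1$. At $s=0$, $\Psi$ is a strongly convex function of $T-U$ alone, minimized at $T=U$. Thus $\Psi(0,T,U)-\underline V(0)\ge\beta(T-U)^2$ for some $\beta>0$. By uniform continuity there are $h\in(0,1)$ and a neighborhood of these parameters on which

$$\Psi(s,T,U)-\underline V(s)\ge\beta(T-U)^2-\beta d/2\qquad\text{for }|s|\le h. \tag{13}$$

Take any economy in this neighborhood with $k_D\neq k_I$. Let displacers use $t_0(x/\sigma)$ on $[-h,h]$ and $t^*$ elsewhere. Whatever improvers do, states outside $[-h,h]$ contribute at least $-o(1)$ to $P$. By (12) and (13), states inside contribute at least $\beta hd-o(1)$. Every risk-dominant equilibrium therefore has

$$G(t)\ge\beta hd-o(1). \tag{14}$$

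On the other hand, $g\le\underline V$ implies

$$G(t)\le C\int_S|U-u^\circ(s,T)|\,ds+o(1),$$

which gives the first part of (11). Evaluating $P$ at the improvers' plan $v(x)=u^\circ(x,T(x))$ similarly gives

$$G(t)\le C\int_S|U_v-v|\,ds+o(1)\le C\sigma\big(1+\mathrm{TV}(T|_S)\big)+o(1),$$

and hence the second part. If $T$ converged along a sequence, so would $v$. The last integral would then vanish, contradicting (14). ∎

Every complete-information equilibrium has $U=u^\circ(s,T)$, so the first bound in (11) separates the outcome from all of them.

The mechanism is simple. Displacers profit from a race to the extent that it lowers the wage. Improvers who see the race coming enter and bid the wage back up. If displacers can condition on details of the state that improvers cannot follow, they can race at some states and hold back at neighboring ones, and improvers respond only to the average.

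The informational condition is often easy to check.

**Proposition 4 (Tests of Relative Information).** *Improvers are at least as well informed if $\varepsilon_D$ is distributed as $\varepsilon_I+\eta$ for some independent $\eta$. They are at least as well informed only if $|Ee^{i\xi\varepsilon_D}|\le|Ee^{i\xi\varepsilon_I}|$ for all real $\xi$, and hence only if $\operatorname{Var}\varepsilon_I\le\operatorname{Var}\varepsilon_D$.*

*Proof.* For the first claim take $u(x)=Et(x+\eta)$.

For the second, fix $\xi\neq0$ and let $t(x)=\mathbf 1\{\cos\xi x>0\}$. The average of $t(x)e^{-i\xi x}$ over $[-N,N]$ tends to $1/\pi$. For any strategy, every limit point of this average has modulus at most $1/\pi$, the mean of the positive part of a cosine. Passing to the aggregate multiplies such a limit by $Ee^{i\xi\varepsilon_j}$. Equality of aggregates thus implies the stated inequality. Expanding the squared moduli at $\xi=0$ compares the variances. ∎

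For normal errors, the condition holds exactly when improvers' variance is no larger. For uniform errors, it holds exactly when the displacers' range is an integer multiple of the improvers'. (Take $\eta$ discrete uniform for sufficiency, and use the first zero of the improvers' characteristic function for necessity. Lehmann (1988) discusses this feature of Blackwell's order.) Even improvers with smaller errors may therefore fail to secure a tipping point.

### 4.4 Where does it fail, and what replaces it?

Let

$$L(U)=\int_0^1(1-aq+bU)^{-\alpha}dq,$$

so that $\Psi(s,1,U)-\Psi(s,0,U)=a[e^sL(U)-k_D]$. The state $s_0=\ln(k_D/L(0))$ is where displacers would tip if improvers never entered.

**Definition (Lottery Band).** The band $B$ consists of the states $s$ at which some $U\in(0,1)$ satisfies

$$e^sL(U)=k_D,\qquad r(s,0,U)<k_I<r(s,1,U). \tag{15}$$

For $s\in B$, call this value $\hat u(s)$, and define

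$$p(s)=\frac{k_I-r(s,0,\hat u(s))}{r(s,1,\hat u(s))-r(s,0,\hat u(s))}\in(0,1). \tag{16}$$

**Proposition 5 (Enclosure Lotteries).** *The band is nonempty if and only if*

$$r(s_0,0,0)<k_I<r(s_0,1,0), \tag{17}$$

*and it is then an open interval with left endpoint $s_0$. Along any sequence of risk-dominant equilibria with $\sigma_D,\sigma_I\to0$:*

- ***Outside the band:*** *The aggregates converge to the tipping outcome in $L^1(S\setminus B)$, whatever the relative precision.*
- ***Inside the band:*** *If also $\sigma_D/\sigma_I\to0$, then $U\to\hat u$ and $\min\{T,1-T\}\to0$ in $L^1(B)$, and $\int_JT\,ds\to\int_Jp\,ds$ for every interval $J\subset B$.*

*Proof. Step 1: the band.* Along the curve $e^sL(U)=k_D$, the state increases with $U$, and

$$\frac{k_D}{r(s,0,U)}=\int_0^1\Big(1-\frac{aq}{1+bU}\Big)^{-\alpha}dq,\qquad \frac{k_D}{r(s,1,U)}=\int_0^1\Big(1+\frac{a(1-q)}{1-a+bU}\Big)^{-\alpha}dq.$$

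So $r(s,0,U)$ strictly rises along the curve and $r(s,1,U)$ strictly falls. This proves the claims about $B$.

*Step 2: the minimax value.* Let

$$\overline V(s)=\min_U\max\{\Psi(s,0,U),\Psi(s,1,U)\}.$$

By convexity in $T$, we have $\overline V\ge\underline V$. The minimizer is unique and continuous in $s$. On $B$ it is $\hat u(s)$, since the two branches cross there with slopes of opposite signs. We write $\hat u(s)$ for the minimizer at every state. It is a plan.

Suppose the branches tie at $\hat u(s)$. Then $e^sL(\hat u)=k_D$, and either $\hat u\in\{0,1\}$ or optimality gives $r(s,0,\hat u)\le k_I\le r(s,1,\hat u)$. By Step 1, only finitely many such states lie outside $B$.

If there is no tie, $\hat u$ minimizes the higher branch locally, and so globally. Then $\overline V\le\underline V$. Hence, for almost every $s\notin B$, we have $\overline V=\underline V$ and $\hat u=u^\circ(s,t^*)$, and $t^*$ is the unique maximizer of $\Psi(s,\cdot,\hat u)$.

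Set $p=t^*$ outside $B$. Then almost everywhere

$$\min_U\big[p\,\Psi(s,1,U)+(1-p)\Psi(s,0,U)\big]=\overline V(s). \tag{18}$$

On $B$ this holds because (16) is the first-order condition at $\hat u$.

*Step 3: outside the band.* Let $(t,u)$ be risk dominant. Let $t'$ equal $t$ on $B$ and $t^*$ elsewhere, and let $u'$ be a reaction to $t'$. Let $v$ equal $u'$ on $B$ and $\hat u$ elsewhere. With $K=\int_B[\Psi(s,T,U_{u'})-\underline V]\,ds$,

$$K-o(1)\le G(t')\le G(t)\le P(t,v)=K+\int_{S\setminus B}[\Psi(s,T,\hat u)-\underline V]\,ds+o(1).$$

By Step 2, the last integrand is almost everywhere nonpositive and vanishes only at $T=t^*$. Its integral must tend to zero, so $T\to t^*$ on $S\setminus B$. Also $P(t,v)-G(t)\to0$, and (10) gives $U\to\hat u=u^\circ(\cdot,t^*)$ there.

*Step 4: the limiting value.* Assume $\sigma_D/\sigma_I\to0$, and put $\Gamma=\int_S(\overline V-\underline V)\,ds$. Divide $S$ into equal cells of length $\ell$, where $\sigma_D/\ell\to0$ and $\ell/\sigma_I\to0$. Let $t''$ equal one on an initial segment of each cell, of length $\int_{\text{cell}}p\,ds$, and zero on the rest of the cell.

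This plan has variation $O(1/\ell)$, so it differs from its aggregate by $o(1)$ in $L^1$. Every improvers' aggregate is Lipschitz with constant $C/\sigma_I$, and so varies by $o(1)$ across a cell. Thus, uniformly over plans $v$,

$$P(t'',v)=\int_S\big[p\,\Psi(s,1,U_v)+(1-p)\Psi(s,0,U_v)-\underline V\big]ds+o(1)\ge\Gamma-o(1),$$

by (18). Any risk-dominant equilibrium therefore satisfies

$$\Gamma-o(1)\le G(t)\le P(t,\hat u)=\Gamma-\int_S[\overline V-\Psi(s,T,\hat u)]\,ds+o(1). \tag{19}$$

*Step 5: inside the band.* The integrand in (19) is nonnegative. On $B$, strong convexity and the tie make it at least a positive constant times $T(1-T)$. Hence $\min\{T,1-T\}\to0$ on $B$. Moreover $P(t,\hat u)-G(t)\to0$, so $U\to\hat u$ by (10).

Let $J\subset B$ be a compact interval. For small fixed $h$ of either sign, $\hat u+h\mathbf 1_J$ is a plan, and

$$-o(1)\le P(t,\hat u+h\mathbf 1_J)-P(t,\hat u)\le-hb\int_J[r(s,T,\hat u)-k_I]\,ds+Ch^2+o(1).$$

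Letting the noise vanish and then $h\to0$ shows that the integral tends to zero. Since $T$ approaches $\{0,1\}$, equation (16) turns this into

$$\int_J(T-p)\,[r(s,1,\hat u)-r(s,0,\hat u)]\,ds\to0.$$

The bracket is positive and $J$ is arbitrary. Every weak-star limit point of $T$ therefore equals $p$ on $B$. ∎

Condition (17) says that, at the state where displacers would tip on their own, improvement is unprofitable before the race and profitable after it. This is the link between displacement and improvement described in the Introduction. It holds in exactly those economies where the selection depends on who knows what.

To an observer who measures productivity to any fixed accuracy, the outcome on $B$ is a lottery. Either nearly all displacers enclose or nearly none do, and a race has probability $p(s)$. As in a mixed equilibrium of a zero-sum game, each side's behavior is fixed by the other's break-even condition. The tipping outcome attains the maximin of $\Psi$, and the lottery attains its minimax.

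The band requires improvement to be the costlier form of enclosure. Indeed, (17) implies $k_I/k_D>1/L(0)\ge1-a\ge\Lambda_D$, while (2) gives $k_I/k_D<\Lambda_Dc_I/c_D$. If $c_I\le c_D$, risk-dominant equilibria always converge to the tipping outcome.

## 5 Extensions and applications

### 5.1 Doing without the refinement

Suppose each claimant sees a yield that falls short of potential by a random proportion. Specifically, let $x=s-\sigma_j\zeta$, where $\zeta$ is a unit exponential and $\sigma_j<1/2$.

**Proposition 6 (All Equilibria with Exponential Errors).** *If $\sigma_I\le\sigma_D$, every economy has exactly one equilibrium. Consequently, as the scales vanish in a fixed ratio, all equilibria of all economies converge to the tipping outcome if and only if $\sigma_I\le\sigma_D$.*

*Proof.* Exponential errors give, almost everywhere,

$$T+\sigma_DT'=t,\qquad U+\sigma_IU'=u,\qquad R_j-\sigma_jR_j'=R. \tag{20}$$

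Let $\rho=\sigma_I/\sigma_D\le1$. Then

$$X+\sigma_IX'=\chi,\qquad\text{where }\ \chi=1-a[\rho t+(1-\rho)T]+bu>0.$$

Let $\eta$ be independent of $\zeta$, equal to zero with probability $\rho$ and otherwise exponential with mean $\sigma_D$. Laplace transforms show that $\sigma_I\zeta+\eta$ is distributed as $\sigma_D\zeta$. Thus improvers are at least as well informed, and $R_D(x)=ER_I(x+\eta)$.

Take two equilibria. A superscript $h>0$ marks a function from the first, evaluated at its argument plus $h$. Unmarked functions belong to the second. We claim that

$$t^h\ge t\ \text{ a.e.}\quad\Longrightarrow\quad R_D^h>k_D\ \text{ wherever }R_D\ge k_D. \tag{21}$$

Assume $t^h\ge t$, and let $Z=R_I^h-R_I$ and $\Delta=X-e^{-h/\alpha}X^h$. The function $Z$ is continuously differentiable. It is positive far out in both directions, because $R_I^h/R_I\to e^h$ there. By (1) and (20), $\Delta$ has the sign of $R^h-R=Z-\sigma_IZ'$. Wherever $u^h\le u$ we have $\chi^h\le\chi$, and so

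$$\Delta+\sigma_I\Delta'>0. \tag{22}$$

Suppose $Z<0$ on a maximal interval $(y_1,y_2)$. On this interval $u^h\le u$. At $y_1$ we have $Z=0$ and $Z'\le0$, so $\Delta(y_1)\ge0$. By (22), $\Delta>0$ throughout the interval. Then $e^{-y/\sigma_I}Z(y)$ is strictly decreasing there, although it vanishes at both ends. This contradiction shows that $Z\ge0$.

If $\rho<1$, then $R_D^h-R_D=EZ(\cdot+\eta)>0$, and (21) follows. If $\rho=1$, claim (21) can fail only at a point $y$ where $R_I^h=R_I=k_D$. Since $k_D\ne k_I$, we have $u^h=u$ near $y$. Also $Z(y)=Z'(y)=0$, so $\Delta(y)=0$. Then (22) makes $Z$ negative just to the right of $y$, which is impossible. This proves (21).

The set of $h>0$ with $t^h\ge t$ almost everywhere contains all large $h$. It is closed in $(0,\infty)$ by continuity of translation. It is also open: the strict inequality in (21) persists for nearby $h$ on the compact set $S\cap\{R_D\ge k_D\}$, and dominance handles signals outside $S$. So it is all of $(0,\infty)$.

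Letting $h\to0$ and exchanging the two equilibria shows that displacers' strategies coincide. Proposition 2 and (20) then determine $U$ and $u$. The unique equilibrium is risk dominant, so Proposition 3 gives convergence. If $\sigma_I>\sigma_D$, Propositions 3 and 4 give economies in which convergence fails. ∎

### 5.2 Leases and waves of enclosure

Equations (20) have a second reading that involves no private information, along the lines of Matsui and Matsuyama (1995). Let $s\in\mathbb R$ be calendar time in an economy where $A\bar l^\alpha$ grows steadily, and let $c_j$ be a flow cost of exclusion. A plot's status can be changed only when its lease expires, which happens at Poisson rate $1/\sigma_j$.

A claimant who does not discount and encloses at date $x$ earns a positive multiple of $R_j(x)-k_j$ over the lease. Perfect-foresight paths are therefore exactly the equilibria of Section 5.1.

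If improvers' leases are no longer than displacers', the path is unique. If improvement is the longer commitment, as seems natural for drainage or planting, Proposition 3 applies. In an open set of economies, once both leases are short relative to the pace of growth, there are paths on which land is repeatedly enclosed and returned to the commons. By Proposition 1, these waves leave labor's cumulative undiscounted earnings unchanged.

### 5.3 Races that complete information rules out

Let $\alpha=1/2$ and $\mu=\tau=0$. Give half the land $\theta_D=1$ and half $\theta_I=4$, so that $a=3/8$ and $b=3/2$. Choose costs so that $k_D=1$ and $k_I=0.95$. Write $y=A\bar l^\alpha$.

Equation (5) puts the tipping point at $y\approx1.52$. Under complete information, any enclosure by displacers requires $r\ge1>k_I$, and hence $U=1$. This is impossible unless $y\ge\sqrt{17/8}\approx1.46$.

The lottery band, however, runs from $y\approx0.90$ to $y\approx1.33$. With $z=3/(32y^2)$, equations (15) and (16) give

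$$p=\frac{(1-z)\,[0.95(1+z)-1]}{2z}.$$

At $y=1$, in the limit where displacers are far better informed, a race occurs with probability about $0.19$. The wage is about 17 percent lower when it occurs than when it does not. The land enclosed in the race gains nothing in productivity, and in the unique complete-information equilibrium it would stay open.

### 5.4 Compensation

Return to any finite mix of plots, and let $W(\tau)$ be the right side of (3). Since $Y_F$ does not depend on $\tau$, differences in $W$ measure the effect of compensation on integrated earnings, even if the reform changes which equilibrium is played. We have

$$(\theta_H-\tau)^2\,W'(\tau)=\alpha\theta_H\sum_j\pi_jc_j(1-\Lambda_j)\left(\frac{\theta_H-\tau}{\theta_H\Lambda_j-\tau}\right)^2.$$

The ratio in parentheses rises with $\tau$ when $\Lambda_j<1$ and falls when $\Lambda_j>1$. Every term is therefore nondecreasing, and $W'$ can change sign only from negative to positive. On any closed interval of admissible rates, integrated earnings before transfers are maximized at an endpoint.

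Compensation also affects predictability. With two types, (17) reads

$$1<L(0)\,\frac{k_I}{k_D}<(1-a)^{-\alpha}.$$

Raising $\tau$ lowers $k_I/k_D$ and leaves $a$ unchanged, so the rates at which a band exists form an interval. With the technologies of Section 5.3 and $c_I=24c_D$, there is no band at $\tau=0$, but there is one at $\tau=0.2$. Partial protection of customary users can thus expose an economy to a lottery it would otherwise have avoided.

## 6 Conclusions

On mixed land, labor's integrated earnings can be predicted even when the property regime cannot. Under a flat prior, those earnings depend only on technologies, costs, and policy. Whether risk-dominant enclosure has a tipping point depends also on information, and does so exactly when a race by displacers would make improvement profitable.

These conclusions have limits. The invariance uses the flat prior. The selection results concern two plot types and, outside the exponential family, risk-dominant equilibria. We have not shown that well-informed improvers force every equilibrium to converge under general errors, nor that every equilibrium oscillates when they are poorly informed.

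Within these limits, a threshold estimated for labor-displacing land alone may mark the beginning of a range of uncertain outcomes. Regions with nearly identical fundamentals can then end up with very different property regimes and wages.
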